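# A short primal proof that a quadratic program finds faces in robust nonnegative matrix factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

In geometric terms, nonnegative matrix factorization (NMF) is the task of reconstructing a simplex from points inside it. The algorithm of Ge and Zou [2] does this by locating faces and intersecting them. Ananthanarayanan [1] showed that one quadratic program (QP) locates a face, provided that the data on the face are well-centered about a given point, the noise is below an explicit bound, and the parameters are suitably chosen.

We give a short proof of this theorem for the same QP, with the same hypotheses and constants. The proof compares the minimizer with two other vectors: zero, and a small perturbation of the minimizer. It needs no duality theory, and it handles exact and noisy data together. It also gives a stronger conclusion. The bound that [1] places on the distance from each selected point to the affine hull of the face holds for the Euclidean norm of the whole vector of these distances.

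## Notation

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, continued by zeros. The orthogonal projector onto a subspace $L$ is $P_L$. Inequalities between vectors are entrywise. For $I\subseteq[n]$, the matrices $X_I$ and $\hat X_I$ have columns $x_i$ and $\hat x_i$, $i\in I$.

## 1 Introduction

### 1.1 The NMF model

An NMF of a nonnegative matrix $M$ is a factorization $M=AW$ with $A,W\ge0$. After normalization, each row of $M$ is a convex combination of the rows of $W$, which we regard as the vertices of an unknown simplex.

Ge and Zou [2] studied *subset-separable* instances, in which every vertex is an intersection of faces filled by data. Their costliest step finds a face from a data point at its center, by solving a sequence of convex programs. Ananthanarayanan's thesis [1] performs this step with one QP and one singular value decomposition. Its main result consists of Theorems 19 and 21 and inequality (4.53). For a well-centered $k$-dimensional face with affine hull $L$, small enough noise and suitable parameters, these say:

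1. every point selected by the QP is close to $L$;
2. every point sufficiently close to $L$ is selected;
3. the singular values of the selected points have a gap after the $k$th.

We know of no proof other than that in [1]. It derives the Lagrangian dual of the QP, bounds a dual optimizer and applies complementary slackness. It also constructs a vector exposing the face, by inverting a projected Gram matrix and estimating the inverse through a block factorization.

Several other works are related. For exact data, the points of the face can be identified by the linear program of Freund, Roundy and Todd [3]. Ji and Telgarsky [4] use a similar splitting of data, into a subspace and a separable remainder, for logistic regression. Abdolali and Gillis [5] find facets by mixed-integer programming.

### 1.2 Our contributions

We prove all three statements directly from the objective function. Statement 1 follows by moving the minimizer in a direction read off from barycentric coordinates. This replaces both the dual program and the Gram matrix construction. Statement 2 follows by comparing the minimizer with zero. Statement 3 is a short consequence of the resulting bounds. The only outside result used is the Courant–Fischer theorem.

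The QP, its constants and the elimination of its slack variables are due to [1]. So is the idea of testing optimality with a linear function that is nonnegative on the simplex. Our proofs of statement 2 and of the lower bound in statement 3 are shortened forms of the arguments there. Perturbing a minimizer of a hinge-type loss is a standard device; see [6, Lemma 2.8] for a recent instance. What we add is the direction in Lemma 2 and its use in Theorem 3, which controls all selected points at once.

**Structure of the paper.** Section 2 records two facts from linear algebra. Section 3 gives the QP, the assumptions and two lemmas. Section 4 proves the theorems and matches them with the statements in [1]. Section 5 concludes.

## 2 Preliminaries and Background

Let $u,v\ge0$ be vectors whose entries sum to at most $s$. Since $u^Tv\ge0$,

$$\|u-v\|^2\le\|u\|^2+\|v\|^2\le2s^2. \tag{2.1}$$

Let $X$ be a matrix with $m$ rows and let $L\subseteq\mathbb R^m$ be a subspace of dimension $k$. The Courant–Fischer theorem [7], applied to $XX^T$, gives

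$$\sigma_k(X)\ge\min_{y\in L,\ \|y\|=1}\|X^Ty\|,\qquad \sigma_{k+1}(X)\le\|P_{L^\perp}X\|. \tag{2.2}$$

The first inequality is an equality when the columns of $X$ lie in $L$.

## 3 QP formulation

Given points $\hat x_1,\dots,\hat x_n\in\mathbb R^m$ and parameters $\lambda>0$, $\delta\in(0,1)$ and $c=1/\delta$, the program of [1] is

$$
\begin{aligned}
\min_{p,s,t,u}\quad&\sum_{i=1}^n(s_i+ct_i+c^2u_i)+\frac\lambda2\|p\|^2\\
\text{subject to}\quad&p^T\hat x_i+s_i+t_i+u_i\ge1,\\
&0\le s_i\le1-\delta,\quad0\le t_i\le\delta,\quad u_i\ge0\qquad(i\in[n]).
\end{aligned}\tag{3.1}
$$

For fixed $p$, the cheapest way to satisfy the $i$th constraint uses $s_i$ first, then $t_i$, then $u_i$. Thus (3.1) amounts to minimizing

$$
\phi(p)=\sum_{i=1}^nh(p^T\hat x_i)+\frac\lambda2\|p\|^2,
\qquad
h(z)=\begin{cases}
2-\delta-c^2z,&z\le0,\\
2-\delta-cz,&0\le z\le\delta,\\
1-z,&\delta\le z\le1,\\
0,&z\ge1.
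\end{cases}
$$

The function $h$ is nonnegative, nonincreasing and $c^2$-Lipschitz. To the left of $\delta$ it decreases at rate at least $c$. A minimizer exists because $\phi$ is continuous and coercive.

### 3.1 Assumptions on the data points

The following assumptions, taken from [1, Chapter 3], are in force throughout.

* **Simplex.** The noiseless points $x_1,\dots,x_n$ lie in a simplex with affinely independent vertices $v_1,\dots,v_{m+1}\in\mathbb R^m$. The matrix $V=[v_2-v_1,\dots,v_{m+1}-v_1]$ is scaled to have $\|V\|=1$. Its condition number is $K=\|V^{-1}\|\ge1$.
* **Face.** For some $k\ge1$, the affine hull $L$ of $v_1,\dots,v_{k+1}$ contains $x_1,\dots,x_l$, and $x_1=0$. Hence $L$ is a linear subspace of dimension $k$.
* **Well-centering.** There are weights $\alpha_2,\dots,\alpha_l\ge0$ with $\sum\alpha_i=1$ and $\sum\alpha_ix_i=0$. The matrix $Y=[\alpha_2x_2,\dots,\alpha_lx_l]$ satisfies $\sigma_k(Y)\ge\sigma>0$. Equivalently,
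$$\|Y^Ty\|\ge\sigma\|y\|\qquad(y\in L). \tag{3.2}$$
* **Noise.** The observed points are $\hat x_i=x_i+\epsilon_i$ with $\|\epsilon_i\|\le\varepsilon$.

The thesis takes $\sigma=\sigma_k(Y)$; we allow any positive lower bound. The assumptions imply

$$n\ge3,\qquad\|x_i\|\le\sqrt2,\qquad\sigma\le1. \tag{3.3}$$

Indeed, $Y\ne0$ and its columns sum to zero, so there are at least two points besides $x_1$. Next write $x_i=v_1+V\theta_i$, where $\theta_i\ge0$ has entries summing to at most $1$. Then $\|x_i\|=\|V(\theta_i-\theta_1)\|\le\sqrt2$ by (2.1). Finally, since $\sum\alpha_ix_i=0$,

$$\sigma^2\le\|Y\|_F^2\le\sum\alpha_i\|x_i\|^2\le\sum\alpha_i\|x_i-v_1\|^2\le1.$$

### 3.2 Lemmas

The first lemma says that a linear function which is almost nonnegative on the data is small along $L$.

**Lemma 1.** *Let $p\in\mathbb R^m$ and $\mu\ge0$. If $p^Tx_i\ge-\mu$ for $2\le i\le l$, then $\|P_Lp\|\le\sqrt2\,\mu/\sigma$.*

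*Proof.* The vector $Y^TP_Lp=Y^Tp$ is the difference of $\big(\alpha_i(p^Tx_i+\mu)\big)_i$ and $(\alpha_i\mu)_i$. Both are nonnegative with entries summing to $\mu$. Apply (2.1) and (3.2). ∎

The second lemma supplies the direction in which we move the minimizer.

**Lemma 2.** *Let $0<\kappa\le1/K$. For every $I\subseteq[n]$ there is a vector $a$ such that*

$$\|a\|\le1,\qquad a^Tx_i\ge0\ \ (i\in[n]),\qquad\sum_{i\in I}a^Tx_i\ge\kappa\|P_{L^\perp}X_I\|_F.$$

*Proof.* If $k=m$, take $a=0$. Otherwise let $B$ consist of the last $m-k$ rows of $V^{-1}$, so that $\|B\|\le K$. The first $k$ columns of $V$ span $L$. Hence $B$ vanishes on $L$, and

$$\operatorname{dist}(x,L)\le\left\|V\begin{pmatrix}0\\Bx\end{pmatrix}\right\|\le\|Bx\|\qquad(x\in\mathbb R^m).$$

Also $Bx_i=B(x_i-v_1)$ consists of the last $m-k$ entries of $\theta_i$, so $Bx_i\ge0$.

Put $w=\sum_{i\in I}Bx_i$. Nonnegative vectors have nonnegative inner products, so

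$$\|w\|^2\ge\sum_{i\in I}\|Bx_i\|^2\ge\|P_{L^\perp}X_I\|_F^2.$$

If $w=0$, take $a=0$. Otherwise take $a=\kappa B^Tw/\|w\|$. Then $\|a\|\le\kappa K\le1$. The numbers $a^Tx_i=\kappa\,w^TBx_i/\|w\|$ are nonnegative, and their sum over $I$ is $\kappa\|w\|$. ∎

## 4 Subspace recovery

Fix $\lambda>0$ and $0<\kappa\le1/K$. The first three constants below are those of [1, (4.1)], and the last two are abbreviations.

| Constant | $\delta=1/c$ | $\eta$ | $\eta'$ | $R$ | $\varepsilon_0$ |
|---|---|---|---|---|---|
| Value | $\dfrac{\sigma}{8n^{3/2}}$ | $\dfrac{\sigma\sqrt\lambda}{2n\kappa}$ | $\dfrac{\sigma\sqrt\lambda}{64n^2}$ | $2\sqrt{\dfrac n\lambda}$ | $\dfrac{\sigma^2\sqrt\lambda}{64n^{7/2}}$ |

By (3.3) we have $\delta<1$. Substitution gives

$$\eta=\frac{4\delta\sqrt{\lambda n}}\kappa,\qquad R\eta'=\frac\delta4,\qquad\varepsilon_0=\delta^2\sqrt{\frac\lambda n},\qquad Rn\varepsilon_0=2n\delta^2=\frac{\sigma\delta}{4\sqrt n}. \tag{4.1}$$

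### 4.1 Problem statement

Let $p$ minimize $\phi$. The *selected* points are those with indices in

$$N=\{i\in[n]:p^T\hat x_i<\delta\}.$$

We want to recover $k$ and $L$ from $\hat X_N$.

Comparison with zero gives $\phi(p)\le\phi(0)<2n$. All terms of $\phi(p)$ are nonnegative, so each is less than $2n$. Since $h(z)\ge-c^2z$ for all $z$, it follows that

$$\|p\|\le R,\qquad p^T\hat x_i\ge-2n\delta^2\quad(i\in[n]). \tag{4.2}$$

### 4.2 Noiseless and noisy data

Both theorems below include the noiseless case $\varepsilon=0$. We first show that the selected points are close to $L$.

**Theorem 3.** *Under the assumptions of Section 3.1, if $\varepsilon\le\varepsilon_0$, then*

$$\|P_{L^\perp}\hat X_N\|_F=\Big(\sum_{i\in N}\operatorname{dist}(\hat x_i,L)^2\Big)^{1/2}<\eta.$$

*In particular, $\operatorname{dist}(\hat x_j,L)\ge\eta$ implies $p^T\hat x_j\ge\delta$.*

*Proof.* Take $a$ from Lemma 2 with $I=N$. Let $\tau>0$ be small enough that $p^T\hat x_i+\tau a^Tx_i<\delta$ for all $i\in N$. For every $i\in[n]$,

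$$
\begin{aligned}
h\big((p+\tau a)^T\hat x_i\big)&\le h(p^T\hat x_i+\tau a^Tx_i)+\tau c^2\varepsilon\\
&\le h(p^T\hat x_i)-\tau c\,(a^Tx_i)\mathbf 1_{\{i\in N\}}+\tau c^2\varepsilon .
\end{aligned}
$$

The first line uses the Lipschitz bound. The second holds because $a^Tx_i\ge0$, and $h$ is nonincreasing everywhere and decreases at rate at least $c$ to the left of $\delta$. Summing over $i$ and adding the quadratic term, we get

$$0\le\frac{\phi(p+\tau a)-\phi(p)}\tau\le-c\kappa\|P_{L^\perp}X_N\|_F+nc^2\varepsilon+\lambda R+\frac{\lambda\tau}2.$$

Here $nc^2\varepsilon\le\sqrt{\lambda n}$ and $\lambda R=2\sqrt{\lambda n}$. Letting $\tau\to0$ gives

$$\|P_{L^\perp}X_N\|_F\le\frac{3\delta\sqrt{\lambda n}}\kappa=\frac{3\eta}4.$$

Replacing $X_N$ by $\hat X_N$ adds at most $\sqrt n\,\varepsilon\le\delta^2\sqrt\lambda$. This is less than $\eta/4$, because $\delta<1$ and $\kappa\le1$. ∎

The converse holds with the smaller radius $\eta'$, and it tolerates more noise.

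**Theorem 4.** *Under the assumptions of Section 3.1, if $\varepsilon\le n\varepsilon_0$, then $p^T\hat x_j\ge\delta$ implies $\operatorname{dist}(\hat x_j,L)\ge\eta'$.*

*Proof.* By (4.2), $p^Tx_i\ge-(2n\delta^2+R\varepsilon)$ for all $i$. At any noise level, Lemma 1 therefore gives

$$\|P_Lp\|\le\frac{\sqrt2}\sigma\,(2n\delta^2+R\varepsilon). \tag{4.3}$$

By the hypothesis and (4.1), $R\varepsilon\le2n\delta^2=\sigma\delta/(4\sqrt n)$. Hence $\|P_Lp\|\le\delta/\sqrt{2n}$.

Suppose that $\operatorname{dist}(\hat x_j,L)<\eta'$. Write $\hat x_j=P_Lx_j+P_L\epsilon_j+P_{L^\perp}\hat x_j$ and use (3.3):

$$p^T\hat x_j\le\sqrt2\,\|P_Lp\|+R\varepsilon+R\eta'\le\frac\delta{\sqrt n}+\frac\delta{4\sqrt n}+\frac\delta4<\delta.$$

The last inequality is equivalent to $9n>25$, which holds because $n\ge3$. ∎

### 4.3 Post processing

**Theorem 5.** *Under the assumptions of Section 3.1, let $\lambda\le n^2\kappa^2$ and $\varepsilon\le\varepsilon_0$. Then $[l]\subseteq N$ and*

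$$\sigma_{k+1}(\hat X_N)<\eta\le\frac\sigma2<\sigma-\varepsilon\le\sigma_k(\hat X_N). \tag{4.4}$$

*If the columns of $U$ are the $k$ leading left singular vectors of $\hat X_N$, then*

$$\|P_{L^\perp}U\|_F<\frac\eta{\sigma-\varepsilon}. \tag{4.5}$$

*If in addition $\varepsilon=0$ and every data point outside $L$ has distance at least $\eta$ from $L$, then the columns of $U$ form a basis of $L$.*

*Proof.* The bound on $\lambda$ gives $\eta\le\sigma/2$ and $\eta'<\sigma/2$. Also $\varepsilon\le\varepsilon_0=\sigma\eta'/n^{3/2}<\eta'$. This proves the two middle inequalities of (4.4). For $i\le l$ we have $\operatorname{dist}(\hat x_i,L)\le\varepsilon<\eta'$, so $i\in N$ by Theorem 4.

The first inequality of (4.4) follows from (2.2) and Theorem 3. For the last, let $y\in L$ be a unit vector. Since the weights are nonnegative and sum to one,

$$\|\hat X_N^Ty\|\ge\big\|(\alpha_i\,y^T\hat x_i)_{i=2}^l\big\|\ge\|Y^Ty\|-\varepsilon\ge\sigma-\varepsilon.$$

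Now apply (2.2).

The bound (4.5) is the usual residual estimate for singular subspaces (compare [8]). We have $U=\hat X_NZ\Sigma^{-1}$, where $Z$ holds the $k$ leading right singular vectors and $\Sigma$ is the diagonal matrix of the corresponding singular values. Thus

$$\|P_{L^\perp}U\|_F\le\frac{\|P_{L^\perp}\hat X_N\|_F}{\sigma_k(\hat X_N)}<\frac\eta{\sigma-\varepsilon}.$$

Under the additional hypotheses, Theorem 3 shows that every selected point lies in $L$. Then $P_{L^\perp}\hat X_N=0$, and so $P_{L^\perp}U=0$. ∎

### 4.4 Summary

Theorem 5 justifies Algorithm 5 of [1]: solve (3.1), form $\hat X_N$, and return the left singular vectors whose singular values exceed $\eta$.

To obtain the statements of [1] as printed, take $\sigma=\sigma_k(Y)$ and the value $\kappa=1/(K^2\sqrt n)$ produced by its Lemma 15. This value is at most $1/K$.

* **Theorems 16 and 19 of [1]** follow from Theorem 3. They assume either no noise or
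$$\varepsilon<\frac{\sqrt\lambda}{4n\kappa/\sigma+64n^{7/2}/\sigma^2}, \tag{4.6}$$
and the right side is less than $\varepsilon_0$.
* **Theorems 18 and 21 of [1]** follow from Theorem 4. The noise bound there is a minimum of two numbers, one of which is $n\varepsilon_0$.
* **Theorems 17 and 20 of [1]** state that $\|p\|\le R$ and that (4.3) holds with the larger factor $\sqrt n$ in place of $\sqrt2$.
* **The gap (4.53) of [1]** follows from (4.4). The thesis chooses $\sqrt\lambda=32n^2\kappa/(32n+\kappa)<n\kappa$, which makes $\eta=16n\sigma/(32n+\kappa)$. Its noise condition (4.55) includes (4.6) for this $\lambda$.
* **Exact noiseless recovery as $\delta\to0$** follows from the last part of Theorem 5. Decreasing $\sigma$ with $\lambda$ and $\kappa$ fixed sends $\delta$ and $\eta$ to zero together.

**Remark.** For a proper face, one could also read $\kappa$ in [1] as any positive constant for which some $\hat p$ with $\|\hat p\|\le1$ satisfies $\hat p^Tx\ge\kappa\operatorname{dist}(x,L)$ on the simplex. Our proofs cover this reading too. The vector $a=\hat p$ satisfies the conclusion of Lemma 2 for every $I$. Lemma 1 with $\mu=0$ gives $\hat p\perp L$, and hence $\kappa\le1$. Nothing else about $\kappa$ was used.

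**Remark.** The argument also repairs three steps in [1].

* Inequality (4.50) there bounds the spectral norm of a matrix by $\eta$ using only that each column has norm at most $\eta$. That reasoning gives $\sqrt{|N|}\,\eta$. Theorem 3 supplies the bound that was claimed.
* Inequality (3.7) there states $\|x_i\|\le1$, whereas the scaling $\|V\|=1$ guarantees only $\sqrt2$. We use only the latter bound.
* The proof of Theorem 21 there ends with a bound on $\operatorname{dist}(x_j,L)$. Theorem 4 bounds $\operatorname{dist}(\hat x_j,L)$, as the statement requires.

## 5 Conclusions

For a well-centered face and sufficiently small noise, the guarantee of [1] follows from the two comparisons $\phi(p)\le\phi(0)$ and $\phi(p)\le\phi(p+\tau a)$. The second bounds the distances of all selected points from $L$ together, which is what the singular value gap requires. It also permits $\kappa=1/K$, so for fixed $\lambda$ the radius $\eta$ can be taken smaller than in [1] by a factor of $K\sqrt n$. As in [1], choosing the parameters requires bounds on the well-centering constant and on the condition number of the simplex.
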